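\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\E}{\mathrm{E}}

\title{Strategizing against Many Q-learners in Bertrand Games:\\ Three Step-Size Regimes at Low Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how much a fully informed firm can earn against rivals that run independent Q-learning (IQL), and whether this threat deters collusion. We study repeated $n$-firm Bertrand games on a finite price grid, stateless softmax learners with a constant step size $\alpha$, and long-run average payoffs as the temperature vanishes. The answer is not monotone in $\alpha$. If $\alpha$ is close enough to one and the monopoly profit exceeds $n+1$ times the competitive profit, the learners charge the monopoly price and no strategy earns more than IQL itself in the limit. For fixed $\alpha<1$, unit demand and an increasingly fine uniform grid, a strategic firm takes almost the entire monopoly profit, and we determine the remainder to first order. If $\alpha$ is small enough and undercutting a price shared by the learners always pays, two or more learners charge the competitive price whatever the other firms do. The thresholds are explicit, but gaps remain between the three regimes.
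\end{abstract}

\section{INTRODUCTION}

\IEEEPARstart{A}{firm} that delegates its prices to a learning algorithm exposes itself to any rival who understands that algorithm. Arslantas, Yuceel and Sayin \cite{AYS} modeled this exposure as a control problem. \emph{Naive} agents (N-types) run independent Q-learning (IQL), and \emph{advanced} agents (A-types) track the learners' estimates and steer them. They solved a quantized version numerically, and strategizing beat IQL in each of their experiments. They suggested that this vulnerability can discourage firms from adopting IQL in the hope of tacit collusion.

We examine this suggestion in Bertrand competition with any number of firms and prices. Two questions arise. \emph{How much} can an A-type take from several N-types that also react to one another? Can the gain be zero, so that IQL is itself an \emph{equilibrium} of the repeated game?

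At low temperature we find three regimes. \emph{Fast} learners abandon a price after being undercut once. When collusion is profitable enough, they reach the monopoly price on their own and defend it as a trigger strategy would. \emph{Intermediate} learners tolerate several undercuts in a row, so an A-type can keep them at a high price while serving the market alone most of the time. \emph{Slow} learners hold each other at the competitive price, and no A-type can keep them away from it. Thus the suggestion of \cite{AYS} is borne out in the middle regime and fails in the first, where collusion is complete.

\textbf{Related Works.} Strategizing against a single no-regret learner is studied in \cite{Deng,Assos}, and manipulating a single Q-learner through its rewards in \cite{Zhang}. Collusion among Q-learners has been observed in simulations \cite{WK08,Calvano} and explained through a fluid approximation \cite{Banchio}. In the two-action prisoner's dilemma, Waltman and Kaymak \cite{WK07,WK08} and Dolgopolov \cite{Dolgopolov} showed that softmax learners can cooperate at low temperature. We borrow their comparison between the time needed for a joint experiment and the lifetime of cooperation. Xu and Zhao \cite{XZ} proved that two $\varepsilon$-greedy learners with discretized estimates end up competing in Bertrand-style games, and left aside softmax exploration with more than two actions. These results on collusion do not allow a firm to deviate to an arbitrary strategy.

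The requirement that learning algorithms be in equilibrium appears in \cite{BT}. Compte \cite{Compte} finds collusive equilibria numerically within a one-parameter family of biased Q-learners. Arunachaleswaran et al.\ \cite{Threats} construct a duopoly equilibrium between a no-swap-regret learner and a fixed price distribution, with prices at a constant fraction of the monopoly level. Our collusive equilibrium is asymptotic in the temperature. It consists of unmodified IQLs, is tested against all strategies, and attains the monopoly price itself.

\textbf{Motivating Example.} Four firms sell to one customer at prices $1,\dots,100$, so an equal share of the monopoly profit is $25$. Three firms run IQL at low temperature. With the step size $0.05$ used in \cite{AYS}, the fourth firm can earn more than $94$ per stage. With step size $0.998$ it can earn only $25$, which it also gets by running IQL. With a sufficiently small step size it can earn only $0.25$.

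\textbf{Contributions.} All results concern vanishing temperature at a fixed step size.
\begin{itemize}
\item We bound the optimal long-run payoff against $n-1$ interacting learners from both sides (Theorem~\ref{thm:value}). The bounds coincide on ranges of step sizes, and they agree to first order for each fixed step size on fine uniform grids with unit demand (Corollary~\ref{cor}).
\item For step sizes near one and a monopoly profit above $n+1$ times the competitive profit, IQL is an asymptotic equilibrium at the monopoly price (Theorem~\ref{thm:fast}). Starting from trained learners, this also holds with discounting, down to the critical discount factor of trigger strategies \cite{Friedman}.
\item For small step sizes and profitable undercutting, any $m\ge2$ learners enforce the competitive price against any number of A-types (Theorem~\ref{thm:slow}). The proof compares probability flows on the continuous state space, uniformly over the A-types' strategies.
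\end{itemize}

\textbf{Organization.} Section~\ref{sec:model} sets up the problem and Section~\ref{sec:results} treats the three regimes. Section~\ref{sec:examples} evaluates the results in examples, and Section~\ref{sec:conclusion} concludes. The five lemmas are proved in the appendices.

\section{STRATEGIC FIRMS AGAINST Q-LEARNERS}\label{sec:model}

At each stage $t=0,1,\dots$, each of $n\ge2$ firms simultaneously chooses a price in $\{1,\dots,K\}$, where $K\ge2$. A firm \emph{wins} if no firm charges less, and otherwise it \emph{loses}. If $j$ firms win at price $p$, each receives $w(p,j)>0$. Losers receive $0$. The function $w$ is strictly increasing in $p$, and nonincreasing and convex in $j$. Put
\begin{equation}
P:=w(1,n),\qquad R:=w(K,n),\qquad T:=w(K-1,1).
\end{equation}
These are the payoffs from competition, from sharing the monopoly price $K$, and from the best undercut. We assume $T>R$, so all payoffs lie in $[0,T]$. Let $U_p$ be the largest payoff that price $p$ can yield, namely $w(p,1)$ for $p<K$ and $R$ for $p=K$. Let $U:=\max_{p\ge2}U_p$.

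A \emph{standard market} has $w(p,j)=\pi_p/j$, where $\pi_p$ is the industry profit. The \emph{linear market} has $\pi_p=p$ and $K\ge3$. The case $n=K=2$ covers every symmetric prisoner's dilemma, after the lowest payoff is normalized to zero.

\textbf{N-type:} Firms $1,\dots,m$ run the IQL of \cite{AYS} with step size $\alpha\in(0,1)$ and temperature $\tau>0$. Firm $i$ draws its price $b_t^i$ independently from
\begin{equation}
\sigma(q_t^i)(p)=\frac{\exp(q_t^i(p)/\tau)}{\sum_{p'}\exp(q_t^i(p')/\tau)}.
\end{equation}
It receives a payoff $u_t^i$, sets $q_{t+1}^i(b_t^i)=(1-\alpha)q_t^i(b_t^i)+\alpha u_t^i$, and keeps its other estimates. The initial estimates $q_0^i(p)\in[0,U_p]$ are arbitrary, and later estimates stay in these intervals. We repeatedly use
\begin{equation}\label{eq:soft}
K^{-1}e^{-(\max q-q(p))/\tau}\le\sigma(q)(p)\le e^{-(\max q-q(p))/\tau}.
\end{equation}
The \emph{favorite} of an N-type is its highest price with a maximal estimate. It is played with probability at least $1/K$.

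\textbf{A-type:} The other $n-m$ firms observe the history and the state $z_t=(q_t^i)_{i\le m}$. They choose their prices $a_t$ by an arbitrary, possibly correlated, strategy, without seeing the current draws $b_t$. The case $m=n$ is \emph{self-play}.

\begin{problem}[Value of Strategizing]
For a single A-type with stage payoffs $u_t$, facing $m=n-1$ N-types, determine the behavior as $\tau\to0$ of
\begin{equation}
V_\tau:=\sup_{\text{strategies}}\ \limsup_{t\to\infty}\frac1t\,\E\sum_{t'<t}u_{t'}.
\end{equation}
\end{problem}

The game and $\alpha$ are fixed unless stated otherwise. The symbol $o(1)$ refers to $\tau\to0$, and $x\lesssim y$ means that $x\le Cy$ for all small $\tau$, with $C$ independent of $\tau$. Both are uniform over states and strategies. The \emph{long-run frequency} of an event is the lower limit of its expected empirical frequency.

\begin{definition}[Self-enforcement]
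IQL is self-enforcing if, for every firm, the lower limit of its expected average payoff in self-play is at least $V_\tau-o(1)$.
\end{definition}

In other words, the profile of IQLs is an $o(1)$-Nash equilibrium of the repeated game with long-run average payoffs.

Price $1$ always pays at least $P$, so the set $Z$ of states with $q^i(1)\ge P$ for all $i$ is invariant. A \emph{stationary play} consists of a Markov stationary joint strategy of the A-types and a random initial state for which $(z_t,a_t,b_t)$ is a stationary process. The following reduction is the usual occupation-measure argument \cite{Borkar}.

\begin{lemma}\label{lem:stat}
For any $\tau$, initial state and strategy, each weak limit point of the time-averaged laws of $(z_t,a_t,b_t)$ is the law of $(z_0,a_0,b_0)$ in a stationary play. In every stationary play, $z_0\in Z$ almost surely, and for every Borel set $X$ and integer $L\ge1$,
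\begin{equation}\label{eq:flow}
\Pr\{z_0\notin X,\ z_t\in X\text{ for some }t\le L\}\le L\Pr\{z_0\in X,\ z_1\notin X\}.
\end{equation}
\end{lemma}

By compactness, a bound on payoffs or price frequencies that holds in all stationary plays therefore holds in the long run for all strategies and initial states.

\section{SOLVING THE THREE REGIMES}\label{sec:results}

\subsection{How Much Can Be Taken}

Suppose that the N-types stay at price $K$, while the A-type repeatedly charges $K-1$ for $k$ stages and $K$ for one stage. The A-type's average payoff and the lowest point of the periodic orbit of $q^i(K)$ are, respectively,
\begin{equation}
S(k):=\frac{kT+R}{k+1},\qquad \theta_k:=\frac{\alpha(1-\alpha)^kR}{1-(1-\alpha)^{k+1}}.
\end{equation}
The difficulty of bringing one N-type to price $K$ is measured by
\begin{equation}
\Gamma:=\sum_{t\ge0}\big(P-R+(1-\alpha)^tR\big)^+,
\end{equation}
which equals $P$ whenever $\alpha R\ge P$. Finally, let
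\begin{equation}
\bar k:=\max\{k\ge0:(1-\alpha)^kU\ge P\},\qquad g:=P-(1-\alpha)^{\bar k+1}U>0.
\end{equation}
A price $p\ge2$ is \emph{dead} for N-type $i$ if $q^i(p)\le P-g$, and \emph{live} otherwise.

\begin{theorem}\label{thm:value}
For every $\alpha\in(0,1)$, we have $V_\tau\le S(\bar k)+o(1)$. For every integer $k\ge0$ with $\theta_k>P+(n-1)\Gamma$, we have $V_\tau\ge S(k)-o(1)$.
\end{theorem}

\begin{proof}
The upper bound rests on the limited tolerance of an N-type for losses.

\begin{lemma}\label{lem:loss}
Let $z_0\in Z$. At each stage, a given N-type plays a dead price with probability at most $Ke^{-g/\tau}$. Over any initial segment of play, its numbers of losses, wins and plays of dead prices satisfy
\begin{equation}\label{eq:loss}
\#\mathrm{losses}\le\bar k\cdot\#\mathrm{wins}+\#\mathrm{dead}+(\bar k+1)K.
\end{equation}
\end{lemma}

Hence, in a stationary play, each N-type wins with probability at least $(1-Ke^{-g/\tau})/(\bar k+1)$. If $j$ N-types win at a stage, the A-type receives at most
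\begin{equation}\label{eq:chord}
T-\frac{j}{n-1}(T-R).
\end{equation}
Indeed, for $j=n-1$ it receives at most $R$. For $j<n-1$ the winning price is below $K$, so it receives at most $w(K-1,j+1)$. Convexity and $w(K-1,n)\le R$ bound this by \eqref{eq:chord}. Taking expectations gives $V_\tau\le S(\bar k)+TKe^{-g/\tau}$.

For the lower bound, we estimate the chance of starting a long cartel.

\begin{lemma}\label{lem:cartel}
Let $m=n-1$ and $k\ge0$, or let $m=n$ and $k=0$. For $0<\varepsilon<\theta_k-P$, there are $\delta>0$ and $L$ such that the following holds for all small $\tau$. Suppose that all estimates are initially at most $P+\delta$. Let the A-type, if present, charge $K$ for $L$ stages and then repeat the block of $k$ prices $K-1$ and one price $K$. Then, with probability at least $x:=e^{-(m\Gamma+\varepsilon)/\tau}$, all N-types charge $K$ throughout the first $H:=\lceil e^{(\theta_k-P-\varepsilon)/\tau}\rceil$ stages.
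\end{lemma}

Choose $2\varepsilon<\theta_k-P-(n-1)\Gamma$, so that $xH\to\infty$. The A-type first waits until $q^i(1)\ge P/2$ for all $i$. This condition persists, and for fixed $\tau$ the wait has finite mean, so it does not affect the long-run average. The A-type then plays in cycles. A cycle starts with a \emph{reset}, in which it charges $1$ until all estimates are at most $P+\delta$. It then follows Lemma~\ref{lem:cartel} until some N-type departs from $K$, which ends the cycle.

The mean length of a reset is bounded uniformly in $\tau$ and in the state. To see this, suppose that the N-types play their favorites. Each play of a price $p\ge2$ multiplies an estimate of at least $P/2$ by $1-\alpha$, so there are boundedly many such plays. A long enough block of stages without them brings every $q^i(1)$ below $P+\delta$ while $1$ is the favorite. Thus the reset ends within a bounded number of stages with probability bounded away from zero.

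Consequently, the conditional expected shortfall of a cycle, relative to $S(k)$ per stage, is bounded by a constant $C$. Let $N_t$ cycles begin before stage $t$. Each lasts at least $H$ stages with conditional probability at least $x$, and at most $t/H+1$ of them can do so. Hence $x\,\E N_t\le t/H+1$. The long-run payoff is therefore at least $S(k)-C/(xH)=S(k)-o(1)$.
\end{proof}

\subsection{Fast Learners}

\begin{theorem}\label{thm:fast}
Suppose that $R>(n+1)P$ and $\alpha>1-P/U$.
\begin{enumerate}
\item[(a)] In self-play, all firms charge $K$ with long-run frequency $1-o(1)$.
\item[(b)] We have $V_\tau=R+o(1)$, and IQL is self-enforcing.
\item[(c)] Draw the initial state from any stationary self-play, and replace one N-type by an A-type. Uniformly over its strategies and over $\gamma\in[\frac{T-R}{T-P},1)$,
\begin{equation}\label{eq:disc}
(1-\gamma)\,\E\sum_{t\ge0}\gamma^tu_t\le R+o(1),
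\end{equation}
whereas keeping IQL yields $R-o(1)$.
\item[(d)] In a standard market, the upper bounds in (b) and (c) also hold for the payoff per member of any coalition of A-types.
\end{enumerate}
\end{theorem}

\begin{proof}
Here $\bar k=0$, so one loss makes a price dead. Also $\alpha R>R-P>P$, so $\Gamma=P$. Since $\theta_0=R>nP$, Theorem~\ref{thm:value} gives $V_\tau=R+o(1)$. The next lemma identifies what the learners achieve on their own.

\begin{lemma}\label{lem:self}
Under the assumptions of Theorem~\ref{thm:fast}, in every stationary self-play, the following event has probability $1-o(1)$: all firms charge $K$ at stage $0$, and no price other than $K$ is live for any firm at $z_0$.
\end{lemma}

This proves (a), (b) and the last claim of (c). To prove \eqref{eq:disc}, fix $\varepsilon\in(0,1)$ and consider two ranges of $\gamma$.

First let $\gamma\ge1-\varepsilon$. Let $I_t$ indicate that some N-type loses at stage $t$. Then $u_t\le R+TI_t$. Lemma~\ref{lem:loss} gives
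\[
\E\sum_{t'\le t}I_{t'}\le nK+(t+1)nKe^{-g/\tau}.
\]
Multiply by $(1-\gamma)^2\gamma^t$ and sum over $t$. The left side of \eqref{eq:disc} is then at most $R+TnK(\varepsilon+e^{-g/\tau})$.

Next let $\gamma<1-\varepsilon$, and fix $t_0$ with $(1-\varepsilon)^{t_0}\le\varepsilon$. Couple the play with self-play by giving the remaining N-types the same random draws. By Lemmas~\ref{lem:loss} and \ref{lem:self}, the following three events hold together with probability $1-o(1)$: only $K$ is live initially; self-play stays at $(K,\dots,K)$ before $t_0$; and no N-type facing the A-type plays a dead price before $t_0$.

On these events, the N-types charge $K$ up to and including the first stage at which they are undercut. All their prices $p\ge2$ are then dead, so they charge $1$ until $t_0$. If the first undercut occurs at stage $t<t_0$, the normalized payoff is at most
\[
(1-\gamma^t)R+\gamma^t\big[(1-\gamma)T+\gamma P\big]+\varepsilon T\le R+\varepsilon T,
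\]
by the lower bound on $\gamma$. The same bound holds if there is no undercut before $t_0$. Since $\varepsilon$ is arbitrary, (c) follows.

For (d), the case in which all firms deviate is immediate, because the industry profit is at most $nR$. Otherwise, suppose that all $m\ge1$ N-types win at price $p$, together with $j\le n-m$ A-types. The coalition receives $j\pi_p/(m+j)\le(n-m)\pi_p/n$. Its payoff per member is thus at most $R$, and at most $P$ if $p=1$. At every other stage it is at most $T$. The preceding arguments use only these three bounds and apply unchanged, with the estimate on $\E\sum I_{t'}$ also giving the long-run bound.
\end{proof}

\subsection{Slow Learners}

Slow learners tolerate many losses, so Lemma~\ref{lem:loss} offers them little protection. Their protection comes from one another. Leaving the competitive price takes on the order of $1/\alpha$ \emph{joint} experiments. We show that the exponential cost of returning to it is bounded independently of $\alpha$, even when A-types try to prevent the return.

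\begin{theorem}\label{thm:slow}
Let $2\le m\le n$, and suppose that
\[
\Delta:=\min_{p\ge2}\,[w(p-1,1)-w(p,m)]>0.
\]
Put $\lambda:=\ln(4T/\min\{P,\Delta\})$, and let
\begin{equation}\label{eq:slow}
\alpha<\frac{P^2}{80\,m^2KT^2\lambda}.
\end{equation}
Then, for every strategy of the A-types, all N-types charge $1$ with long-run frequency $1-o(1)$. In particular, if $n\ge3$ and these assumptions hold for both $m=n-1$ and $m=n$, then $V_\tau=P+o(1)$ and IQL is self-enforcing.
\end{theorem}

\begin{proof}
We rank the states by their distance from competition. The idea of descending in small steps is familiar from \cite{Ellison}, and \cite{XZ} orders the absorbing states of two $\varepsilon$-greedy learners by related features. Our ranking must cover every state, withstand the A-types, and take only $O(1/\alpha)$ values.

For $z\in Z$, define the \emph{ceiling}
\begin{equation}
c=c(z):=\min\{p:\ q^i(p)\ge\max q^i-\alpha T\text{ for some N-type }i\}.
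\end{equation}
Let $\beta(y)$ be the least integer $t\ge0$ with $(1-\alpha)^ty\le P/4$, and put
\[
h(z):=\sum_{i\le m}\sum_{p>c}\beta(q^i(p)).
\]
This counts the losses needed to discredit all prices above the ceiling. For $c\ge2$, let $d(z)$ be the least integer $t\ge0$ with
\[
(1-\alpha)^t\big[w(c-1,1)-q^1(c-1)\big]\le\Delta.
\]
This counts the solitary wins that N-type $1$ needs to learn that undercutting pays. For $c=1$, set $d(z)=0$. Both $\beta$ and $d$ are at most $\ell:=\lceil\lambda/\alpha\rceil$. With $\Lambda:=(m+1)\ell+1$, define the \emph{rank}
\begin{equation}
r(z):=(c-1)\Lambda+h(z)+d(z)\in\{0,\dots,K\Lambda\}.
\end{equation}
Put $s_0:=\lfloor1/(2\alpha)\rfloor$, $J:=m\lceil4T/P\rceil$ and $\xi:=e^{-P/(2\tau)}$.

\begin{lemma}\label{lem:drift}
There is $L$, independent of $\tau$, such that the following hold for every strategy and every initial state $z\in Z$, where $s=r(z)$.
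\begin{enumerate}
\item[(i)] If $s\ge1$, then
\[
\Pr\nolimits_z\{r(z_1)>s\}+e^{-T/\tau}\lesssim e^{\alpha T/\tau}\Pr\nolimits_z\{r(z_t)<s\text{ for some }t\le L\}.
\]
\item[(ii)] If $s\le s_0$, then $q^i(p)\le P/2$ for all $i$ and $p\ge2$, and $r(z_1)\le s+J$.
\item[(iii)] If $1\le s\le s_0$, then $\Pr_z\{r(z_1)>s\}\lesssim\xi\Pr_z\{r(z_1)<s\}$.
\end{enumerate}
\end{lemma}

Fix a stationary play, and write
\[
F_s:=\Pr\{r(z_0)=s<r(z_1)\},\qquad G_s:=\Pr\{r(z_0)<s\le r(z_1)\},
\]
with $F_s=0$ for $s<0$. We apply \eqref{eq:flow} with $X=\{r<s\}$.

For $1\le s\le s_0$, parts (ii) and (iii) give $F_s\lesssim\xi G_s\le\xi\sum_{j=s-J}^{s-1}F_j$. By induction,
\begin{equation}\label{eq:small}
F_s\lesssim\xi^{s/J}\qquad(0\le s\le s_0).
\end{equation}
For $s>s_0$, parts (i) and (ii) give
\begin{equation}\label{eq:large}
F_s+e^{-T/\tau}\Pr\{r(z_0)=s\}\lesssim e^{\alpha T/\tau}G_s\le e^{\alpha T/\tau}\sum_{j=s_0+1-J}^{s-1}F_j.
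\end{equation}
Starting from \eqref{eq:small}, induction bounds the left side of \eqref{eq:large} by a constant times $e^{s\alpha T/\tau}\xi^{(s_0+1)/J-1}$. The number of ranks does not depend on $\tau$, so
\begin{equation}\label{eq:exponent}
\Pr\{r(z_0)>s_0\}\lesssim\exp\left[\frac1\tau\left(K\Lambda\alpha T+T+\frac P2-\frac{P(s_0+1)}{2J}\right)\right].
\end{equation}
Since $\lambda>1$, we have $\alpha\Lambda\le(2m+3)\lambda$. The three positive terms in \eqref{eq:exponent} thus total at most $(2m+4)KT\lambda\le4mKT\lambda$. Since $J\le5mT/P$, the subtracted term is at least $P^2/(20\alpha mT)$, which exceeds $4mKT\lambda$ by \eqref{eq:slow}. Hence $\Pr\{r(z_0)>s_0\}=o(1)$.

When $r(z_0)\le s_0$, part (ii) and \eqref{eq:soft} show that some N-type charges more than $1$ with probability at most $mK\xi$. This proves the first claim. A single A-type earns at most $P$ when all its rivals charge $1$, and it can always secure $P$. In self-play every firm earns $P+o(1)$. The second claim follows.
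\end{proof}

\section{ILLUSTRATIVE EXAMPLES}\label{sec:examples}

\textbf{Fine Price Grids.} In the linear market, $P=1/n$, $R=K/n$, $T=U=K-1$, and the monopoly profit is $K$.

\begin{corollary}\label{cor}
Fix $n\ge4$ in the linear market. Let $V$ be any limit point of $V_\tau$ as $\tau\to0$, and then let $K\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha=K^{-s}$ with $s>3$, then for large $K$, $V=1/n$ and IQL is self-enforcing at the competitive price.
\item[(b)] If $\alpha=K^{-s}$ with $0<s<2$, then $V/K\to1$.
\item[(c)] If $\alpha\in(0,1)$ is fixed, then
\[
1-\frac VK\sim\frac{n-1}{n}\cdot\frac{\ln(1/(1-\alpha))}{\ln K}.
\]
\item[(d)] If $\alpha=1-K^{-s}$ with $s>0$ and $1/s$ not an integer, then $V=S(\lfloor1/s\rfloor)$ for large $K$. For $s>1$, this equals $K/n$ and IQL is self-enforcing at the monopoly price.
\end{enumerate}
In (b), in (c), and in (d) with $s<1$, IQL is not self-enforcing for large $K$.
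\end{corollary}

\begin{proof}
For $m\ge3$ we have $\Delta=1-2/m\ge1/3$. The bound \eqref{eq:slow} is then of order $1/(K^3\ln K)$, which gives (a).

At most $1+2/(\alpha K)$ terms of $\Gamma$ are nonzero, and each is at most $P$. In (b), therefore, $\Gamma/K\to0$. Since $\theta_k\ge(1-\alpha)^kR/(k+1)$, every fixed $k$ eventually satisfies the condition of Theorem~\ref{thm:value}, and $V/K\to1$.

In (c) and (d), $\Gamma=P$ for large $K$, so that condition holds whenever $\alpha(1-\alpha)^kK>n$. Also, $\bar k$ is the largest $k$ with $(1-\alpha)^k(K-1)\ge1/n$. In (c), both bounds on $k$ are asymptotic to $\ln K/\ln(1/(1-\alpha))$, and
\[
1-\frac{S(k)}K=\frac{1-1/n}{k+1}+O(1/K).
\]
In (d), both equal $\lfloor1/s\rfloor$ for large $K$, and Theorem~\ref{thm:fast} applies when $s>1$.

The final claim holds because some firm earns at most $K/n$ in self-play, while $V\ge S(1)>K/n$.
\end{proof}

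\textbf{Four Firms.} Table~\ref{tab} lists the values for the motivating example. They are evaluations of the theorems, not simulations.

\begin{table}[h]
\centering
\caption{One A-type vs Three N-types in the Linear Market with $K=100$, as $\tau\to0$}\label{tab}
\begin{tabular}{c|c|c}
\textbf{Step size} & \textbf{Value of strategizing} & \textbf{Is IQL self-enforcing?}\\ \hline\hline
$\alpha\le6\times10^{-12}$ & $0.25$ & Yes, at price $1$\\
$\alpha=0.05$ & between $94.37$ and $98.37$ & No\\
$\alpha=0.5$ & between $80.50$ and $90.78$ & No\\
$\alpha=0.95$ & $62$ & No\\
$\alpha\ge0.998$ & $25$ & Yes, at price $100$
\end{tabular}
\end{table}

\textbf{Prisoner's Dilemma.} Take $(T,R,P)=(12,10,1)$. For $0.1\le\alpha<0.75$, an A-type can earn at least $11-o(1)$, which exceeds the payoff from mutual cooperation. For $\alpha>0.9$, two IQLs cooperate, and the gain from becoming an A-type vanishes with $\tau$. Starting from stationary self-play, the same holds for every discount factor $\gamma\ge2/11$, including the value $0.8$ used in \cite{AYS}.

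\section{CONCLUSION}\label{sec:conclusion}

At low temperature, the gain from strategizing against Q-learners in Bertrand games is not monotone in their step size. Under the stated payoff conditions, it vanishes for slow learners, who compete, and for fast learners, who collude. In between, a strategic firm can take almost the whole monopoly profit on a fine grid. The threat of a sophisticated rival is therefore not a general safeguard against algorithmic collusion: stateless learners that see only their own profits can reach the monopoly price and make it an approximate equilibrium.

The results have limits. They concern deterministic payoffs and the update of \cite{AYS}, which has no continuation term. Long-run averages are taken before the temperature vanishes, and we do not bound the time needed to approach them. The thresholds are not matched, and the constant in \eqref{eq:slow} is very conservative. Open problems include \textit{(i)} locating the slow transition in the linear market between the exponents $2$ and $3$ of Corollary~\ref{cor}, \textit{(ii)} finding the exact value where the bounds of Theorem~\ref{thm:value} differ, and \textit{(iii)} deciding whether self-enforcing collusion survives demand noise.

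\appendices

\section{Proof of Lemma~\ref{lem:stat}}

Let $\rho$ be a limit point. The softmax and the update map $\Phi(z,a,b)$ are continuous in $z$. Hence, under $\rho$, the conditional law of $b$ given $(z,a)$ is the product of the softmax laws. For continuous $f$, telescoping gives $\int[f(\Phi(z,a,b))-f(z)]\,d\rho=0$. Thus the $z$-marginal of $\rho$ is invariant under the Markov strategy $\rho(a\mid z)$, which defines the required stationary play.

The quantity $(P-q^i(1))^+$ never increases. It shrinks by at least the factor $1-\alpha$ when $i$ plays $1$, an event whose probability is bounded below for fixed $\tau$. By stationarity it is zero almost surely. Stationarity also makes entering $X$ in one stage exactly as likely as leaving it. A union bound over the time of entry gives \eqref{eq:flow}.

\section{Proof of Lemma~\ref{lem:loss}}

The first claim follows from \eqref{eq:soft} and $q^i(1)\ge P$. Price $1$ never loses. For $p\ge2$, list the stages at which the N-type plays $p$. After $\bar k+1$ consecutive losses in this list, its estimate is at most $(1-\alpha)^{\bar k+1}U$, so $p$ is dead at its next play. A maximal run of $t$ losses, together with the win that ends it, therefore contains at least $t-\bar k$ dead plays. An unfinished final run contains at least $t-\bar k-1$. Summing over runs and prices gives \eqref{eq:loss}.

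\section{Proof of Lemma~\ref{lem:cartel}}

Let $\Gamma_\delta:=\sum_{t\ge0}(P+\delta-R+(1-\alpha)^tR)^+$. Since $R>P$, we have $\Gamma_\delta\to\Gamma$ as $\delta\to0$. Choose $\delta<\varepsilon/2$ with $m\Gamma_\delta<m\Gamma+\varepsilon$, and choose $L$ with $(1-\alpha)^LR\le\delta$.

While all N-types charge $K$, their other estimates remain at most $P+\delta$. For $t\le L$ we then have $q_t^i(K)\ge R-(1-\alpha)^tR$. By \eqref{eq:soft}, they all charge $K$ during the first $L$ stages with probability at least $K^{-mL}e^{-m\Gamma_\delta/\tau}$.

One subsequent block maps $q^i(K)$ to $(1-\alpha)^{k+1}q^i(K)+\alpha R$. The fixed point of this map is at most $R$, and its periodic orbit has minimum $\theta_k$. Since $q_L^i(K)\ge R-\delta$ and the updates are monotone contractions, $q^i(K)$ remains at least $\theta_k-\delta$. The probability of a first departure from $K$ in the next $H$ stages is at most $HmKe^{-(\theta_k-P-2\delta)/\tau}=o(1)$. The two estimates prove the claim for small $\tau$.

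\section{Proof of Lemma~\ref{lem:self}}

Fix $\delta>0$ with
\begin{equation}\label{eq:delta}
2(n+1)\delta<\min\{g,\ R-w(K-1,n),\ R-(n+1)P\},
\end{equation}
and fix $\ell\ge1$ with $(1-\alpha)^\ell U\le\delta$. For $p\ge2$, the \emph{grade} of $(i,p)$ is the least $t\in\{0,\dots,\ell\}$ with $q^i(p)\le(1-\alpha)^{\ell-t}U$. A price is live exactly when its grade is $\ell$, and a loss lowers any positive grade. Let $v(z)$ be the sum of the grades.

Call a stage a \emph{revival} if some firm plays a dead price and no firm charges $1$. A grade can rise only in a revival. Write $f_s:=\Pr\{v(z_0)=s,\text{ stage $0$ is a revival}\}$.

\emph{Step 1: Almost all revivals start from $v=0$.} Let $v(z)\ge1$, and let $b$ be a revival profile. We construct a profile $b'$ that lowers $v$ and is at least $e^{g/\tau}$ times as likely.

If $b$ contains a live price, replace one dead price in it by $1$. Otherwise, choose $(i,p)$ with the largest estimate among all firms and all prices $p\ge2$. Its grade is positive. Let $i$ charge $p$ and let all other firms charge $1$. In both cases the sum of the played estimates rises by at least $g$. Moreover, every price $p\ge2$ in $b'$ loses, and one of them has positive grade.

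By \eqref{eq:flow}, $\Pr\{v(z_0)=s>v(z_1)\}\le\sum_{j<s}f_j$. Hence $f_s\le K^ne^{-g/\tau}\sum_{j<s}f_j$ for $s\ge1$, and induction gives
\begin{equation}\label{eq:rev}
\sum_{s\ge1}f_s\lesssim e^{-g/\tau}f_0,\qquad \Pr\{v(z_1)<v(z_0)\}\lesssim f_0.
\end{equation}

\emph{Step 2: Bounding $f_0$.} Apply Lemma~\ref{lem:cartel} with $m=n$, $k=0$ and $\varepsilon=\delta/2$. When $v=0$, every favorite is $1$. A fixed positive number of stages at $(1,\dots,1)$ then leads to a state covered by that lemma. Consider the event that a stage at $(1,\dots,1)$ is followed by $H$ stages at $(K,\dots,K)$. Any $H$ consecutive shifts of this event are disjoint, so its probability is at most $1/H$. Therefore
\begin{equation}\label{eq:ground}
\Pr\{v(z_0)=0\}\lesssim\frac1{xH}\le e^{-(R-(n+1)P-\delta)/\tau}=o(1).
\end{equation}
When $v=0$, a revival has probability at most $K^ne^{-n(P-\delta)/\tau}$. Thus
\begin{equation}\label{eq:fzero}
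f_0\lesssim e^{-(R-P-(n+1)\delta)/\tau}.
\end{equation}

\emph{Step 3: Play is settled at a common price.} Define
\[
Y_p:=\{z:\ \max q^i-\delta\le q^i(p)\le w(p,n)+\delta\text{ for all }i\}.
\]
By Lemma~\ref{lem:loss}, the prices at a stage differ with probability $o(1)$. The excess $(q^i(p)-w(p,n))^+$ can increase only at such a stage, and then by at most $T$. It is multiplied by $1-\alpha$ when all firms charge $p$. By stationarity, the probability that all firms charge $p$ while this excess exceeds $\delta$ is $o(1)$. Together with \eqref{eq:soft}, this shows that, with probability $1-o(1)$, there is a $p$ with $b_0=(p,\dots,p)$ and $z_0\in Y_p$.

\emph{Step 4: The common price is $K$.} Let $p\ge2$ and $z\in Y_p$. Price $p$ is live for every firm, since $\delta<g$. The profile in which firm $1$ charges $1$ and the others charge $p$ lowers $v$. Its probability is at least
\begin{equation}\label{eq:break}
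K^{-n}e^{-(w(p,n)-P+(n+1)\delta)/\tau}.
\end{equation}
By \eqref{eq:rev} and \eqref{eq:fzero}, $\Pr\{z_0\in Y_p\}\lesssim e^{-(R-w(p,n)-2(n+1)\delta)/\tau}$. By \eqref{eq:delta}, this is $o(1)$ for $2\le p<K$.

If $z\in Y_1$ and $v(z)\ge1$, let one firm play a price of positive grade while the others charge $1$. This lowers $v$ and has probability at least $K^{-n}e^{-(P+(n+1)\delta)/\tau}$. These states therefore have probability $\lesssim e^{-(R-2P-2(n+1)\delta)/\tau}=o(1)$. The states with $v=0$ are covered by \eqref{eq:ground}.

\emph{Step 5: No other price is live.} Let $X$ be the set of states in which $K$ is live for every firm and another price is live for some firm. Entering $X$ requires a revival. That revival cannot start from $v=0$, because making $K$ live requires every firm to charge $K$, which leaves the other prices dead. By \eqref{eq:flow} and \eqref{eq:rev}, the probability of leaving $X$ at a stage is $\lesssim e^{-g/\tau}f_0$. From $X\cap Y_K$, the profile used in \eqref{eq:break} leaves $X$. Hence
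\[
\Pr\{z_0\in X\cap Y_K\}\lesssim e^{-(g-2(n+1)\delta)/\tau}=o(1),
\]
which completes the proof.

\section{Proof of Lemma~\ref{lem:drift}}

Every favorite is at least $c$ and has an estimate of at least $P$. Call a state \emph{quiet} if every favorite equals $c$. We use two observations.

\emph{(A) If an N-type has favorite $c$, the next stage cannot raise the ceiling.} Only one of its estimates changes, and by at most $\alpha T$.

\emph{(B) Consider a stage in which the ceiling does not rise, no price above $c$ wins, and N-type $1$ either avoids $c-1$ or wins alone with it. Then the rank does not rise.} Moreover, the rank falls in each of the following cases:
\begin{itemize}
\item the ceiling falls;
\item an N-type plays a price above $c$ whose estimate exceeds $P/4$;
\item $d>0$ and N-type $1$ wins alone at $c-1$.
\end{itemize}
For an unchanged ceiling, these claims follow from the definitions of $h$ and $d$. If the ceiling falls by $j\ge1$, the rank changes by at most $-j\Lambda+jm\ell+\ell<0$.

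Below we prescribe prices for the N-types as functions of the history and of the current $a_t$. This is legitimate because $b_t$ has the product softmax law conditionally on both. The probability of following the prescription is thus bounded below by multiplying the bounds \eqref{eq:soft}.

\emph{Proof of (i) for states that are not quiet.} Fix an N-type $i$ with $q^i(c)\ge\max q^i-\alpha T$.

If some favorite or some A-type's price is at most $c$, prescribe the favorites. All prices above $c$ lose, and at least one favorite is among them. If $i$ plays $c$, the ceiling does not rise by (A). Otherwise $i$ only lowers an estimate other than $q^i(c)$, with the same conclusion.

If all favorites and all A-types' prices exceed $c$, prescribe $c$ for $i$ and the favorites for the others. Then $i$ wins alone. Since $q^i(c)\le w(c,1)$, this estimate does not fall, so the ceiling does not rise. As $m\ge2$, another N-type loses with its favorite.

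In both cases the rank falls by (B). The prescription has probability at least $K^{-m}e^{-\alpha T/\tau}$, which proves (i) for these states.

\emph{Proof of (i) for quiet states.} We describe two ways to lower the rank.

First, suppose $h>0$. Choose $(i,p)$ with the largest estimate among all N-types and all prices above $c$, and put $y_1:=\sigma(q^i)(p)$. This estimate exceeds $P/4$. If $i$ plays $p$ and the other N-types play $c$, the rank falls by (A) and (B). This has probability at least $K^{1-m}y_1$. If $h=0$, put $y_1:=0$.

Second, suppose $c\ge2$, and put $y_2:=\sigma(q^1)(c-1)$. If $c=1$, put $y_2:=0$. As long as the state is quiet and the rank has not fallen, use the following prescription.
\begin{itemize}
\item If $d>0$ and no A-type charges less than $c$, N-type $1$ plays $c-1$ and the others play $c$. The rank then falls.
\item Otherwise, all N-types play $c$. Call this a \emph{waiting} stage. Either the rank falls, or $c$, $h$ and $d$ are unchanged.
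\end{itemize}
If the state ceases to be quiet before the rank falls, finish with the one-stage prescription for states that are not quiet.

The number of waiting stages is bounded independently of $\tau$. If $d>0$, each of them multiplies $q^1(c)$ by $1-\alpha$, whereas $q^1(c)\ge P$ in a quiet state. If $d=0$, then $q^1(c-1)\ge w(c,m)$, and each waiting stage pays N-type $1$ at most $w(c,m)$. After $t$ such stages,
\[
q^1(c)\le q^1(c-1)+(1-\alpha)^tT.
\]
Once $(1-\alpha)^t\le\alpha$, the state cannot be quiet with ceiling $c$.

The prescription departs from the favorites at most once. When $d>0$, waiting only lowers $q^1(c)$, so it can only raise the probability of $c-1$. Consequently, for some fixed $L$, the probability $D$ that the rank falls below $s$ within $L$ stages satisfies
\begin{equation}\label{eq:down}
e^{-\alpha T/\tau}(y_1+y_2)\lesssim D.
\end{equation}
Since $s\ge1$, we have $h>0$ or $c\ge2$. Hence $y_1+y_2\ge e^{-T/\tau}/K$.

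By (A) and (B), the rank can rise at the first stage only if N-type $1$ plays $c-1$ or all N-types play above $c$. The first event has probability $y_2$. If $h>0$, the second has probability at most $Ky_1$. If $h=0$, then $c\ge2$ and all estimates above $c$ are at most $P/4$. Since $q^1(c-1)\ge0$, N-type $1$ plays above $c$ with probability at most $Ky_2e^{P/(4\tau)}$. N-type $2$ does so independently with probability at most $Ke^{-3P/(4\tau)}$. The second event thus has probability at most $K^2y_2$. In all cases,
\[
\Pr\nolimits_z\{r(z_1)>s\}+e^{-T/\tau}\lesssim y_1+y_2,
\]
and \eqref{eq:down} proves (i).

\emph{Proof of (ii).} Since $s\le s_0<\Lambda$, we have $c=1$. Also $(1-\alpha)^{s_0}\ge1-\alpha s_0\ge1/2$, so $\beta(q^i(p))\le s_0$ implies $q^i(p)\le P/2$. The state is therefore quiet, and the ceiling remains $1$ by (A). An update raises an estimate $y$ by at most $\alpha T$, and
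\[
(1-\alpha)^{\beta(y)}(y+\alpha T)\le\frac P4+\alpha T\le\frac P4\,e^{4\alpha T/P}.
\]
Thus it raises $\beta$ by at most $\lceil4T/P\rceil$. Each of the $m$ N-types updates one estimate, so $r(z_1)\le s+J$.

\emph{Proof of (iii).} Here $c=1$, the state is quiet, and $h>0$. With $(i,p)$ and $y_1$ as above, the rank falls in one stage with probability at least $K^{1-m}y_1$. It rises only if both $i$ and another fixed N-type charge more than $1$. By (ii), this has probability at most $Ky_1\cdot K\xi$, which proves (iii).

\end{document}
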